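# The Price of Passive Learning: Peak versus Sensitivity in Scalar Adaptive Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how strongly a controller that learns a scalar linear system under bounded adversarial noise must amplify small changes in the disturbance. Controllers are deterministic and causal, and the system starts at rest. For any compact convex set of controllable plants, we bound the amplification rate from below for every controller that applies no input at rest. We then take a known input gain, unit noise bound, and a pole in an interval of half-width $\Delta>2$. The least worst-case peak is known to be $1+\Delta$, and we show that there is a second threshold at $1+2\Delta$. Any controller with peak at most $1+2\Delta$ has worst-case amplification rate at least $\Delta/2$ per step. This rate is sharp for peak budgets in $(1+\Delta+\frac1{4+4\Delta},\,1+2\Delta]$. Every larger budget admits a finite incremental gain. At distance $\varepsilon\to0$ above the threshold the optimal gain is $\varepsilon^{-\nu+o(1)}$, where $\nu=\log(\Delta/2)/\log(2\Delta)$.

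## I. Introduction

Set-membership methods give worst-case guarantees for controllers that learn while they act. Ho, Matni and Doyle [1] proposed a passive-aggressive controller for a scalar system, which learns little until the adversary pushes the state far from the origin. They posed the problem of minimizing the worst-case peak, and left active excitation for future work. Ho [2] recently solved the peak problem for a known input gain, unit noise bound and a pole in $[-\Delta,\Delta]$. The value is $1+\Delta$, and it is attained without probing. He also showed that, for $\Delta\ge1$, schemes that commit to a frozen gain pay at least twice the excess $\Delta$.

A peak bound does not say whether two nearly equal disturbances produce nearly equal trajectories. Particular adaptive laws are known to burst [3] or to behave chaotically [4]. We ask whether such sensitivity is forced on every passive controller, and how much peak it costs to remove. We know of no earlier bound of this kind that covers all adaptive laws. The gain-margin limits in [5], [6] concern linear controllers, and minimax adaptive control [7] bounds ordinary rather than incremental gains.

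Our main contribution is the following trade-off in the setting of [2], for $\Delta>2$. Here $M_0=1+\Delta+\frac1{4+4\Delta}$, and optimal values are infima.

| Peak budget $M$ | Sensitivity to the disturbance |
|---|---|
| $1+\Delta\le M\le M_0$ | exponential, with rate at least $\Delta/2$ |
| $M_0<M\le1+2\Delta$ | exponential, with optimal rate exactly $\Delta/2$ |
| $M=1+2\Delta+\varepsilon$ | finite incremental gain, optimally $\varepsilon^{-\nu+o(1)}$ as $\varepsilon\to0$ |

The exponent $\nu$ comes from a race. Within the budget, a controller can force the state to grow by a factor of at most $2\Delta$ per step. Until the state is large enough to be informative, perturbations grow at rate at least $\Delta/2$.

We borrow the one-step attack and the window inequality from [2], and the use of Chebyshev nodes as gains from Young [8]. The link between incremental gain and linearization is classical [9].

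Section II defines the problem. Section III proves the lower bounds, beginning with one for all the uncertainty sets of [1]. Sections IV and V construct matching controllers below and above the threshold. Section VI gives examples, and Section VII concludes.

## II. System and Problem Definition

### A. System Dynamics

We study
$$x_{n+1}=ax_n+bu_n(x_{0:n})+w_n,\qquad x_0=0,\quad |w_n|\le\eta,\quad (a,b)\in\mathcal P. \tag{1}$$
The parameters are unknown constants. The set $\mathcal P$ is compact and convex with $b\ne0$ throughout, so we may assume $b>0$. A controller is any sequence of deterministic functions $u_n$.

By the *known-gain case* we mean
$$\mathcal P=[-\Delta,\Delta]\times\{1\},\qquad \eta=1,\qquad \Delta>2.$$
Any problem with known $b$ and a pole interval of half-width $\Delta>2$ reduces to this one by a preliminary feedback and scaling.

We write $y_+=\max\{y,0\}$, and $\operatorname{sat}_g$ for the projection onto $[-g,g]$.

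### B. Blind Histories

**Definition II.1.** A history $x_{0:N}$ is *blind* for a controller if
$$|x_{n+1}-ax_n-bu_n(x_{0:n})|<\eta\quad\text{for all }n<N\text{ and all }(a,b)\in\mathcal P.$$
A controller is *passive* if $u_n(0,\dots,0)=0$ for all $n$.

Every plant can produce a blind history, so the consistent set of [1] is still all of $\mathcal P$ at its end.

### C. Problem Statement

Let $x,x'$ be the responses of one plant to admissible disturbances $w,w'$. Taking suprema over plants and disturbances, define the *peak* and the *incremental gain*
$$Q(u)=\sup\|x\|_\infty,\qquad G(u)=\sup\frac{\|x-x'\|_\infty}{\|w-w'\|_\infty}.$$
Taking the supremum also over $j$, with $w,w'$ differing only at time $j$, define
$$S_n(u)=\sup\frac{|x_{j+1+n}-x'_{j+1+n}|}{|w_j-w'_j|}\le G(u).$$
The *sensitivity rate* $\sigma(u)$ is the infimum of all $\rho>0$ with $\sup_n S_n(u)/\rho^n<\infty$. It is infinite if there is no such $\rho$. Thus $\sigma(u)>1$ implies $G(u)=\infty$. When the peak is finite, a large $S_n$ refers to correspondingly small perturbations.

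We want to determine
$$\sigma^*(M)=\inf_{Q(u)\le M}\sigma(u),\qquad G^*(M)=\inf_{Q(u)\le M}G(u).$$

## III. Sensitivity of Passive and Low-Peak Controllers

### A. General Uncertainty Sets

Recall the stability margin $\lambda(\mathcal P)=\min_k\max_{\mathcal P}|a+bk|$ of [1]. We need a related quantity.

**Definition III.1.**
$$\mu(\mathcal P)=\max_{(a_1,b_1),(a_2,b_2)\in\mathcal P}\frac{a_1b_2-a_2b_1}{(\sqrt{b_1}+\sqrt{b_2})^2}.$$

At the minimizing $k$, two plants satisfy $a_1+b_1k=\lambda$ and $a_2+b_2k=-\lambda$. For them $a_1b_2-a_2b_1=\lambda(b_1+b_2)$, so $\mu\ge\lambda/2$. In the known-gain case $\mu=\Delta/2$.

**Lemma III.1.** *Suppose that all $S_n(u)$ are finite and that $u$ has a blind history $\bar x_{0:N+1}$. Then $S_N(u)\ge\mu(\mathcal P)^N$.*

*Proof.* For each plant, the map $w_{0:N}\mapsto x_{1:N+1}$ is Lipschitz on $[-\eta,\eta]^{N+1}$. Fix one plant and write this map as $x_{n+1}=w_n+f_n(w_{0:n-1})$. The disturbance producing $\bar x$ lies in the open cube. Solving recursively therefore expresses $w$ as a Lipschitz function of $x$ near $\bar x$. By (1), the functions $u_0,\dots,u_N$ are Lipschitz there. Since $\mathcal P$ is compact, all histories close to $\bar x$ are blind.

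By Rademacher's theorem, $u_0,\dots,u_N$ are differentiable at one of these blind histories, say $x$. Put $K_{ni}=\partial u_n/\partial x_i$ at that point, and define
$$h_1=1,\qquad h_{n+1}=ah_n+b\sum_{i=1}^nK_{ni}h_i .$$
The $K_{ni}$ do not depend on the plant. Hence $h_{N+1}$ is a polynomial in $(a,b)$ of degree at most $N$, equal to $a^N$ when $b=0$.

Now take any plant in $\mathcal P$, and let $w$ be the disturbance with which it produces $x$. For small $\theta$, it produces $x+\theta h$ with the admissible disturbance $w+(\theta,0,\dots,0)+o(\theta)$. Therefore $|\theta h_{N+1}|\le S_N|\theta|+o(\theta)$. So $|h_{N+1}|\le S_N$ on $\mathcal P$, and Lemma A.1 gives the claim. ∎

**Theorem III.1 (Passive Controllers).** *Every passive controller has $\sigma(u)\ge\mu(\mathcal P)$. The same holds if only $b\,|u_n(0,\dots,0)|<\eta$ for all $n$ and all plants. If $\mu(\mathcal P)>1$, such controllers have infinite incremental gain.*

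*Proof.* The zero history of every length is blind. Either some $S_n$ is infinite, or Lemma III.1 applies for every $N$. ∎

### B. Known Input Gain

A small peak forces long blind histories even if the controller probes.

**Theorem III.2 (Low Peak Forces Sensitivity).** *In the known-gain case, let $\nu=\log(\Delta/2)/\log(2\Delta)$.*

1. *If $Q(u)\le1+2\Delta$, then $\sigma(u)\ge\Delta/2$ and $G(u)=\infty$.*
2. *If $Q(u)\le1+(2+\varepsilon)\Delta$ with $0<\varepsilon<1$, then $G(u)\ge\frac2\Delta\,\varepsilon^{-\nu}$.*

*Proof.* Let $Q(u)\le1+(2+\varepsilon)\Delta$ with $\varepsilon\ge0$. We may assume that all $S_n$ are finite. After a blind history $x_{0:n}$, one of the choices $a=\pm\Delta$, $w_n=\pm1$ gives $|x_{n+1}|\ge\Delta|x_n|+1$. So every blind history ends in a state of modulus at most $2+\varepsilon$.

Suppose $x_{0:n}$ is blind and $\Delta|x_n|<1$. Its blind extensions are the points $x_{n+1}$ with $|x_{n+1}-u_n|<1-\Delta|x_n|$. All have modulus at most $2+\varepsilon$, so
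$$|u_n|\le1+\varepsilon+\Delta|x_n| .$$
For any $\varepsilon'>\varepsilon$ there is consequently a blind extension with $|x_{n+1}|\le\varepsilon'+2\Delta|x_n|$. Iterating from $x_0=0$ gives $\Delta|x_n|<\varepsilon'(2\Delta)^n$. Hence a blind history $x_{0:N+1}$ exists whenever $\varepsilon(2\Delta)^N<1$, and then $S_N\ge(\Delta/2)^N$.

For $\varepsilon=0$ this holds for all $N$. For $\varepsilon>0$, the largest such $N$ satisfies $(\Delta/2)^{N+1}=(2\Delta)^{\nu(N+1)}\ge\varepsilon^{-\nu}$. ∎

## IV. Dithered Adaptive State-Feedback below the Threshold

Sections IV and V concern the known-gain case. The peak-optimal controller of [2], which is the weakly adaptive controller of [1], cancels the midpoint of the consistent interval. It applies no input along small histories, so its rate is at least $\Delta$. We reach $\Delta/2$ by letting the gain sweep the interval.

### A. A Lipschitz Interval Estimate

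Fix a small $\kappa\in(0,1)$ and put $\gamma=\kappa^2$. Define
$$I_n=[m_n-r_n,m_n+r_n]=\{\alpha\in[-\Delta,\Delta]:|x_{i+1}-u_i-\alpha x_i|\le1+\gamma\ \text{ for all } i<n\}.$$
On admissible trajectories these intervals are nested, contain $a$, and have positive length. We set $u_n=0$ on histories where $I_n$ is empty. Write
$$u_n=-m_nx_n+v_n,\qquad t_n=r_n|x_n|,\qquad \tau_n=r_{n+1}|x_n| .$$

**Lemma IV.1.** *For any controller,*
$$|x_{n+1}|\le1+t_n+|v_n|, \tag{2}$$
$$\tau_n\le1+\gamma,\qquad |x_{n+1}-v_n|\le1+\gamma+t_n-2\tau_n. \tag{3}$$
*For two trajectories of the same plant,*
$$|m_n-m_n'|+|r_n-r_n'|\le\frac{2\Delta D}{\gamma},\qquad D=\max_{i<n}\big(2\Delta|x_i-x_i'|+|w_i-w_i'|\big). \tag{4}$$

*Proof.* Inequality (2) follows from $|a-m_n|\le r_n$. The set $\{(\alpha-m_n)x_n:\alpha\in I_{n+1}\}$ is an interval of length $2\tau_n$. It lies in $[-t_n,t_n]$, and all its points are within $1+\gamma$ of $x_{n+1}-v_n$. This gives (3).

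The constraints defining $I_n$ read $|(a-\alpha)x_i+w_i|\le1+\gamma$. On the primed trajectory these residuals are at most $1+\gamma+D$ for $\alpha\in I_n$, and at most $1$ for $\alpha=a$. By convexity, $\alpha+\frac D{\gamma+D}(a-\alpha)\in I_n'$. Exchanging the trajectories shows that the Hausdorff distance of the two intervals is at most $2\Delta D/\gamma$, which is (4). ∎

### B. Dithered Gains

Fix $\rho>\Delta/2$ and an integer $H\ge2$ with $\rho_1:=2^{1/H}\Delta/2<\rho$. Let $\xi_n$ be the $H$-periodic sequence with $\xi_n=\cos\frac{(2n+1)\pi}{2H}$ for $0\le n<H$. Then $|\xi_n|\le c:=\cos\frac\pi{2H}<1$.

Divide time into blocks of length $L$. With $s=L\lfloor n/L\rfloor$ the start of the current block, set
$$k_n=-m_s+r_s\xi_n .$$
Nestedness gives
$$|k_n|\le\Delta,\qquad |m_n+k_n|\le c\,r_n+2(r_s-r_n). \tag{5}$$
Over any $H$ consecutive times, $\prod(y+\xi_n)$ is the monic Chebyshev polynomial, whose modulus on $[-1,1]$ is at most $2^{1-H}$. Taking $y=(a-m_s)/r_s$, we obtain for any $p$ consecutive times in one block
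$$\Big|\prod(a+k_n)\Big|\le(2\Delta)^H\rho_1^{\,p}. \tag{6}$$

Call a block *quiet* if $r_s-r_{s+2L}\le\gamma$. On each trajectory, at most $J=\lfloor2\Delta/\gamma\rfloor$ blocks are not quiet.

From now on, constants in $O(\cdot)$ depend only on $\Delta$ and $H$. We choose $\kappa$ after $H$, and $L$ last. If the states are bounded by $1+3\Delta$, then (3) and (5) give, throughout a quiet block,
$$t_n=\tau_n+O(\gamma)\le1+O(\gamma),\qquad |(m_n+k_n)x_n|\le c\,t_n+O(\gamma). \tag{7}$$

**Lemma IV.2.** *Consider a controller $u_n=U_n(x_n,x_{n-1},m_n,r_n,k_n)$ such that:*

1. *its peak is at most $1+3\Delta$;*
2. *the $U_n$ are $\Lambda$-Lipschitz on the resulting bounded range of arguments;*
3. *at each time of a quiet block, $U_n$ equals $\beta_n+k_n(x_n-z_n)$ in a neighborhood of its current argument, where $\beta_n\in\mathbb R$ and $z_n\in[0,1]$ are preset numbers.*

*There is $L_0=L_0(\Delta,\rho,H,\kappa,\Lambda)$ such that $L\ge L_0$ implies $S_n\le C\rho^n$ for all $n$. The constant $C$ depends only on these parameters and $L$.*

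*Proof.* For two trajectories of one plant, write $\delta x=x'-x$, and similarly for other signals. Put $E_n=\max\{\|\delta w\|_\infty,|\delta x_0|,\dots,|\delta x_n|\}$. By (4) and assumption 2,
$$E_{n+1}\le C_1E_n . \tag{8}$$

Let $w,w'$ differ only at time $j$, so that $E_{j+1}=|\delta w_j|$. Fix $w$ and a finite horizon. If $\delta w_j$ is small enough, both trajectories follow the law in assumption 3 during the blocks that are quiet for $w$. In such a block, from time $n_0=\max\{s,j+1\}$ onward,
$$\delta x_{n+1}=(a+k_n)\,\delta x_n+(x_n'-z_n)\,\delta k_n .$$
The gain $k_n$ uses only $I_s$. So by (4), the last term is at most a constant times $E_{n_0}$. Using (6) and $\rho_1>1$, we get
$$E_n\le C_2\,\rho_1^{\,n-n_0}E_{n_0}\qquad(n_0\le n\le s+L),$$
with $C_2\ge1$ independent of $L$. Choose $L_0$ with $C_2\rho_1^{L_0}\le\rho^{L_0}$.

The stretch from $j+1$ to $j+1+n$ consists of full quiet blocks, at most two partial quiet blocks, and at most $JL$ other steps. Therefore
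$$E_{j+1+n}\le C_2^2C_1^{JL}\rho^n|\delta w_j| .$$
By (8), $x_{j+1+n}$ is a Lipschitz function of $w_j\in[-1,1]$. We have bounded its derivative wherever it exists, so the bound holds for all $w_j,w_j'$. ∎

### C. The Optimal Rate

The dither must be cut off when it endangers the peak. The following cutoff never acts in a quiet block. Put $\ell_n=1/\max\{r_n,1\}$ and
$$v_n=\operatorname{sat}_{g_n}\big((m_n+k_n)x_n\big),\qquad g_n=\min\{t_n+\kappa,\ (1+\ell_n+\kappa-t_n)_+\}. \tag{9}$$

**Theorem IV.1 (Optimal Sensitivity Rate).** *In the known-gain case, let $M>M_0=1+\Delta+\frac1{4+4\Delta}$ and $\rho>\Delta/2$. For small $\kappa$ and large $L$, the passive controller (9) has $Q\le M$ and $\sigma\le\rho$. Consequently*
$$\sigma^*(M)=\Delta/2\qquad\text{for }M_0<M\le1+2\Delta .$$

*Proof.* We first bound the peak, for any $L$. Put $\omega=r_{n+1}/r_n\in(0,1]$, so that $\tau_n=\omega t_n$. By (3),
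$$t_{n+1}\le r_n\,\omega\,(1+|v_n|+t_n-2\omega t_n)+O(\kappa).$$

If $t_n\le1+\ell_n$, then $|v_n|+t_n\le\min\{2t_n,1+\ell_n\}+\kappa$. It follows that $|v_n|+t_n-2\omega t_n\le(1-\omega)(1+\ell_n)+\kappa$. Maximizing over $\omega$, and writing $\hat r=1/\ell_n\in[r_n,\Delta]$, gives
$$t_{n+1}\le\hat r\,\frac{(2+\ell_n)^2}{4(1+\ell_n)}+O(\kappa)=\hat r+\frac1{4+4\hat r}+O(\kappa)\le M_0-1+O(\kappa).$$

If $t_n>1+\ell_n$, then $|v_n|\le\kappa$. Since
$$\omega+\tau_n-2\omega\tau_n\le1-(1-\omega)(1-\tau_n)\le1+\gamma,$$
we get $t_{n+1}\le\Delta+O(\kappa)$.

So $t_n\le M_0-1+O(\kappa)$ for all $n$. By (2) and (9),
$$|x_{n+1}|\le1+\max\{t_n,2+\kappa\}\le M_0+O(\kappa).$$
For small $\kappa$ this is at most $\min\{M,1+3\Delta\}$.

Now let $n$ lie in a quiet block. By (7), $|v_n|\le t_n+O(\gamma)$. We claim that also
$$|v_n|+t_n\le1+\ell_n+O(\gamma).$$
If $r_n\le1$, this follows from $t_n\le1+O(\gamma)$. If $r_n>1$, then $r_n|x_{n+1}|\le\tau_{n+1}+O(\gamma)\le1+O(\gamma)$, so $|x_{n+1}|\le\ell_n+O(\gamma)$. Moreover, (3) and (7) give $|v_n|\le|x_{n+1}|+1-t_n+O(\gamma)$, and the claim follows.

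Since $\gamma=\kappa^2$, we have $|v_n|<g_n$ for small $\kappa$. The saturation is strictly inactive, so $u_n=k_nx_n$ near the current argument. Lemma IV.2 gives $\sigma\le\rho$. Theorem III.2 supplies the matching lower bound. ∎

## V. Probing Feedback Controller above the Threshold

We now allow the peak $M=1+(2+\varepsilon)\Delta$. To match Theorem III.2, the controller must push the state outward at a rate close to $2\Delta$ while perturbations grow at a rate close to $\Delta/2$. We achieve both by applying the dithered gains to the deviation from a preset, geometrically growing reference.

Enlarge $H$ so that $c\Delta\ge\Delta-\frac16$. Put $c'=(1+c)/2$ and $\Delta'=c'\Delta$. For $0<\varepsilon\le\kappa$, define the reference and the nominal input
$$z_0=0,\qquad z_{n+1}=\min\{\kappa,\ \varepsilon+2\Delta'z_n\},\qquad u_n^0=1+\varepsilon+\Delta'z_n+k_n(x_n-z_n).$$
Redefine the cutoff, and introduce the excess $q_n$, by
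$$g_n=\min\{1+4\Delta\kappa+c't_n,\ (\tfrac72-t_n)_+\},\qquad q_n=\big(t_n-(2+\varepsilon)\Delta\big)_+ .$$
With $x_{-1}=z_{-1}=0$, the control law is
$$v_n=\operatorname{sat}_{g_n}(u_n^0+m_nx_n)+\min\{q_n,\ 4\Delta^2(z_{n-1}-x_{n-1})_+-q_n\}. \tag{10}$$
The last term lies in $[-q_n,q_n]$, and $g_n=0$ whenever $q_n>0$. That term uses evidence about the sign of $a$ that may be too faint to change $I_n$. We will use the bound
$$|u_n^0+m_nx_n|\le1+3\Delta\kappa+|(m_n+k_n)x_n| . \tag{11}$$

**Lemma V.1.** *Let $\kappa$ be small in terms of $\Delta$ and $H$. For every $0<\varepsilon\le\kappa$, every $L$, and every sequence $|\xi_n|\le c$, the controller (10) has peak at most $M=1+(2+\varepsilon)\Delta$. In quiet blocks it equals $u_n^0$ near the current argument.*

*Proof.* Assume inductively that $q_n\le1$, which holds at $n=0$. Then $|v_n|\le1+4\Delta\kappa+c't_n$. By (3) and $r_{n+1}t_n=r_n\tau_n\le\Delta\tau_n$,
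$$\begin{aligned}t_{n+1}&\le2r_{n+1}(1-\tau_n)+(1+c')\Delta\tau_n+O(\kappa)\\&=2\Delta-2(\Delta-r_{n+1})(1-\tau_n)-(1-c')\Delta\tau_n+O(\kappa).\end{aligned} \tag{12}$$
Since $\tau_n\le1+\gamma$, this gives $q_{n+1}=O(\kappa)$ and closes the induction.

At a time with $q_n=0$, inequality (2) gives $|x_{n+1}|\le1+\max\{\frac72,t_n\}\le M$. It remains to bound $x_{n+2}$ when $q_{n+1}>0$.

In that case $t_{n+1}>2\Delta$. So (12) forces first $\tau_n=O(\kappa)$, and then $\Delta-r_{n+1}=O(\kappa)$. Hence $x_n=O(\kappa)$. By nestedness, $r_i=\Delta-O(\kappa)$ and $m_i=O(\kappa)$ for all $i\le n+1$. For $i\le n$ and small $\kappa$, it follows that
$$|k_i|\le\Delta',\qquad |m_i+k_i|\le c'r_i,\qquad t_i=\tau_i\,r_i/r_{i+1}\le1+O(\kappa).$$
By (11), the controller has therefore applied $u_i=u_i^0$ at all times $i\le n$. Thus
$$x_{i+1}=(1+w_i)+\varepsilon+(a+\Delta')z_i+(a+k_i)(x_i-z_i),\qquad i\le n. \tag{13}$$
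Taking $i=n$ shows $-O(\kappa)\le x_{n+1}\le2+O(\kappa)$. Since $t_{n+1}>2\Delta$, we conclude that $x_{n+1}=2+O(\kappa)$.

We must show that $y=(a-m_{n+1})x_{n+1}+v_{n+1}$ has modulus at most $(2+\varepsilon)\Delta=t_{n+1}-q_{n+1}$. There are three cases.

- *$a\ge\Delta'$.* Here $a+k_i\ge0$, so induction in (13) gives $x_i\ge z_i$ for $i\le n$. Then $v_{n+1}=-q_{n+1}$, and $-q_{n+1}\le y\le t_{n+1}-q_{n+1}$.
- *$a\le-\Delta'$.* Here $-2\Delta\le a+k_n\le0$, so (13) gives $x_{n+1}\le2+\varepsilon+2\Delta(z_n-x_n)_+$. Hence $q_{n+1}\le2\Delta^2(z_n-x_n)_+$. Then $v_{n+1}=q_{n+1}$, and $-t_{n+1}+q_{n+1}\le y\le q_{n+1}$.
- *$|a|<\Delta'$.* Here $|y|\le2\Delta'+O(\kappa)\le2\Delta$.

In each case $|x_{n+2}|\le|y|+1\le M$.

Finally, in a quiet block, (7) and (11) give $t_n\le1+O(\kappa^2)$ and
$$|u_n^0+m_nx_n|\le1+3\Delta\kappa+ct_n+O(\kappa^2)<g_n .$$
So the saturation is strictly inactive, and $q_n$ vanishes near the current argument. ∎

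Once the reference reaches $\kappa$, a bounded number of further steps makes the interval strongly stabilizable in the sense of [1], that is, $r_n<1$.

**Theorem V.1 (Threshold and Critical Exponent).** *In the known-gain case, $G^*(M)<\infty$ if and only if $M>1+2\Delta$. Let $\nu=\log(\Delta/2)/\log(2\Delta)$. For every $\nu'>\nu$ there is $C=C(\Delta,\nu')$ such that*
$$\frac2\Delta\,\varepsilon^{-\nu}\le G^*\big(1+(2+\varepsilon)\Delta\big)\le C\,\varepsilon^{-\nu'}\qquad(0<\varepsilon<1).$$

*Proof.* By Theorem III.2, only the upper bound remains. Choose $\rho$ close to $\Delta/2$ and $H$ large, so that $\log\rho/\log(2\Delta')\le\nu'$. Fix a small $\kappa$. Since $G^*$ is nonincreasing, we may assume $\varepsilon\le\kappa$.

The law (10) has a Lipschitz constant depending only on $\Delta$. Fix $L$ large enough for Lemma IV.2 and with $L\kappa/7>1+3\Delta$. None of these choices depends on $\varepsilon$.

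Let $T$ be the first multiple of $L$ with $z_T=\kappa$, and put $T'=T+JL$. Since $z_n\ge\min\{\kappa,\varepsilon(2\Delta')^{n-1}\}$ for $n\ge1$,
$$T\le\frac{\log(1/\varepsilon)}{\log(2\Delta')}+L+2. \tag{14}$$
The controller has three stages:

1. For $n<T$, use (10) with the Chebyshev sequence $\xi_n$.
2. For $T\le n<T'$, use (10) with $\xi_n=\frac12$.
3. For $n\ge T'$, use $u_n=-m_{T'}x_n$.

*Learning.* We claim that $r_{T'}<\frac23$. By causality, we may prove this with the second stage continued forever. One of the $J+1$ blocks starting at $T,T+L,\dots,T'$ is then quiet. Let $s$ be its start, and suppose $r_s\ge\frac23$. In this block,
$$k_n=-m_s+\tfrac12r_s\le\Delta-\tfrac12r_s\le\Delta'-\tfrac16 .$$
Lemma V.1 gives $v_n=1+\varepsilon+(\Delta'-k_n)\kappa+\frac12r_sx_n+O(\gamma)$. Quietness gives $2\tau_n-t_n=r_s|x_n|+O(\gamma)$. By (3), for small $\kappa$,
$$x_{n+1}\ge\frac\kappa6+r_s\Big(|x_n|+\frac{x_n}2\Big)-O(\kappa^2)\ge(x_n)_++\frac\kappa7 .$$
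Then $x_{s+L}\ge L\kappa/7>M$, contradicting Lemma V.1. So $r_{T'}\le r_s<\frac23$.

*Peak.* Lemma V.1 covers all times up to $T'$. Afterwards $|x_{n+1}|\le\frac23|x_n|+1\le M$, since $M\ge3$.

*Incremental gain.* Take any two admissible disturbances, and let $C$ denote constants independent of $\varepsilon$. Lemma IV.2 applies to the first stage continued forever. Changing one disturbance entry at a time and summing a geometric series gives
$$\max_{n\le T}|\delta x_n|\le C\rho^T\|\delta w\|_\infty .$$
Inequality (8) uses only the Lipschitz bounds, so it also holds during the $JL$ steps of the second stage. The estimate therefore extends to $n\le T'$, and by (4) to $|\delta m_{T'}|$. In the third stage,
$$|\delta x_{n+1}|\le\tfrac23|\delta x_n|+M|\delta m_{T'}|+|\delta w_n| .$$
Hence $G\le C\rho^T$, and (14) gives $G\le C\varepsilon^{-\nu'}$. ∎

This controller freezes its gain at a preset time. So for $\Delta>2$, the doubling of the excess that [2] proves necessary for such schemes is also sufficient, up to an arbitrarily small margin.

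## VI. Examples

Take $\Delta=8$ in the known-gain case. The least peak is $9$, and the midpoint controller attaining it has sensitivity rate at least $8$. With any budget above $9+\frac1{36}$, the rate can be brought arbitrarily close to $4$. Raising the budget as far as $17$ brings no further improvement in the rate. At budget $17+\varepsilon$ the optimal incremental gain is $\varepsilon^{-1/2+o(1)}$.

The simulations in [1] use $\mathcal P=[-3,3]\times[0.1,3]$. Two opposite corners give
$$\mu(\mathcal P)\ge\frac{9.3}{(\sqrt{0.1}+\sqrt3)^2}>2.2 .$$
By Theorem III.1, every passive controller for this set has sensitivity rate above $2.2$. This includes the passive-aggressive controller of [1] under any tuning.

## VII. Conclusions and Future Work

For scalar systems with $\mu(\mathcal P)>1$, every passive controller is exponentially sensitive to the disturbance in the worst case. With a known input gain and $\Delta>2$, a finite incremental gain is achievable exactly when the peak budget exceeds $1+2\Delta$. The optimal gain diverges at that threshold with exponent $\log(\Delta/2)/\log(2\Delta)$.

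For budgets in $[1+\Delta,M_0]$ we have proved only the lower bound $\Delta/2$ on the rate. We have not determined the trade-off for $\Delta\le2$, for an uncertain input gain, or for vector systems.

## Appendix: A Polynomial Bound

The following is the classical Bernstein–Walsh inequality for a segment, written in homogeneous coordinates. The same square roots appear in the gain-margin formulas of [5], [6].

**Lemma A.1.** *If a real polynomial $p(a,b)$ has degree at most $N$ and $p(a,0)=a^N$, then $\max_{\mathcal P}|p|\ge\mu(\mathcal P)^N$.*

*Proof.* Let $(a_1,b_1)$ and $(a_2,b_2)$ attain $\mu$. The homogeneous polynomial $\tilde p(a,b,y)=y^Np(a/y,b/y)$ satisfies $\tilde p(a,0,y)=a^N$. Define
$$F(\zeta)=\frac{\tilde p\big(b_2(1+\zeta)^2\,(a_1,b_1,1)-b_1(1-\zeta)^2\,(a_2,b_2,1)\big)}{\big(\sqrt{b_2}\,(1+\zeta)+\sqrt{b_1}\,(1-\zeta)\big)^{2N}} .$$
The denominator has no zero in $|\zeta|\le1$, and $F(0)=\mu^N$.

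On the unit circle, $(1+\zeta)^2=\zeta|1+\zeta|^2$ and $-(1-\zeta)^2=\zeta|1-\zeta|^2$. The denominator has modulus $(b_2|1+\zeta|^2+b_1|1-\zeta|^2)^N$ there. So $|F(\zeta)|$ equals $|p|$ at a convex combination of the two plants. The maximum modulus principle completes the proof. ∎
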